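# Equilibrium-Preserving Rewriting of LDL Goals over Finite Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterated Boolean games with goals over finite traces, goals may be written in $\mathrm{LTL_F}$, in $\mathrm{LDL_F}$, or in the quantified-prefix extension $\mathrm{QPLDL_F}$. We ask when the goals of a given game can be replaced by goals from a weaker language, with players and variables kept fixed, without changing the set of runs sustained by pure Nash equilibria. With *myopic* strategies and any fixed number $n\ge 2$ of players, rewriting from $\mathrm{QPLDL_F}$ to $\mathrm{LDL_F}$ and from $\mathrm{LDL_F}$ to $\mathrm{LTL_F}$ are both $\Sigma^0_1$-complete, hence undecidable. If the new goals may be given by arbitrary sets of finite traces, myopic rewriting is $\Sigma^1_1$-complete, and some games can be rewritten only with non-hyperarithmetical goals. With *unrestricted* strategies, arbitrary sets of finite traces are no more useful than $\mathrm{LDL_F}$ for rewriting $\mathrm{QPLDL_F}$ games, and this problem is 2EXPTIME-complete. In that setting, an $\mathrm{LDL_F}$ game can be rewritten in $\mathrm{LTL_F}$ exactly when its set of Nash runs is first-order definable.

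**Keywords:** Boolean Games, Temporal Logic, Nash Equilibrium, Undecidability.

## 1. Introduction

*Iterated Boolean games* [2] model multi-agent systems in which each player repeatedly sets its own Boolean variables in pursuit of a temporal goal. Gutierrez, Perelli and Wooldridge [1] study these games with goals in *Linear Dynamic Logic on finite traces* ($\mathrm{LDL_F}$ [3]): a player is satisfied when some prefix of the play satisfies its formula. Three goal languages appear in their work. $\mathrm{LTL_F}$ describes star-free sets of prefixes, $\mathrm{LDL_F}$ describes regular ones, and $\mathrm{QPLDL_F}$ can also demand that a formula hold on *all* prefixes. They show that the runs sustained by equilibria form an $\omega$-regular set. They also consider *myopic* strategies, which ignore what happens during the game.

For a single formula, it is decidable whether the extra power of a stronger language is needed [10, 11]. However, a game is usually of interest for its equilibria, and very different goals can produce the same equilibria. In this paper we ask whether the extra power is needed by a *game*. Given a game, are there goals in a weaker language, for the same players and variables, with the same Nash runs? We call such goals a *rewriting*.

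Firstly, we show that with myopic strategies this question is undecidable. Removing the universal prefix quantifier is $\Sigma^0_1$-complete, even for two players who share one goal. Rewriting $\mathrm{LDL_F}$ goals in $\mathrm{LTL_F}$ is also $\Sigma^0_1$-complete.

Secondly, we show that the difficulty does not come from insisting on formulae. If a new goal may be given by any set of finite traces, the myopic problem becomes $\Sigma^1_1$-complete. In particular, there is a game whose $\omega$-regular set of myopic equilibria can be produced by goals over finite traces, but by no decidable ones. All three completeness results hold for every fixed number $n\ge2$ of players.

Thirdly, we show that these phenomena disappear with unrestricted strategies. There, a $\mathrm{QPLDL_F}$ game that can be rewritten with arbitrary sets of finite traces can be rewritten in $\mathrm{LDL_F}$. Deciding this is 2EXPTIME-complete, and rewriting from $\mathrm{LDL_F}$ to $\mathrm{LTL_F}$ is decidable too. Thus myopic strategies, for which [1] obtains the better bound for equilibrium existence (EXPSPACE rather than 2EXPTIME), are by far the harder case for rewriting.

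### Motivation and Previous Work

Rewriting is a basic question about specifications. A positive answer says that the stable behaviour of a system can be obtained from simpler objectives, for instance from objectives whose achievement can be confirmed in finite time.

The closest work is that of Gutierrez, Harrenstein, Perelli and Wooldridge [5], who ask which temporal properties are expressed by the equilibria of games with goals in fragments of LTL. They compare whole fragments. We consider the decision problem for an individual game, which to our knowledge has not been studied. Recovering preferences from equilibria is also a theme in economics, where it has been investigated for finite games [6, 7].

Our lower bounds pass through constraints on automatic relations. The use of $a^kb^k$ counters to prevent regular solutions is taken from Barceló, Figueira and Morvan [8], who prove that regular $k$-colourability of automatic graphs is undecidable for $k\ge2$. Other problems on automatic graphs are known to be $\Sigma^1_1$-complete [9]. The new ingredients here are a topological description of myopic equilibrium sets, and an encoding under which one $\omega$-regular set imposes such constraints on *every* game that has it as its equilibria. For unrestricted strategies, we start from the known description of equilibria by punishments [12, 13].

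## 2. Formal Framework

### 2.1. Goals over Finite Traces

An *arena* consists of players $1,\dots,n$ and a finite set of Boolean variables, partitioned into $\Phi_1,\dots,\Phi_n$. Let $A_i=2^{\Phi_i}$ and $A=\prod_iA_i$. A *play* is an element of $A^\omega$, a *history* is an element of $A^*$, and $[h]=hA^\omega$. Plays carry the usual compact product topology.

A *goal* is a set of plays. For $K\subseteq A^+$, let $\exists K$ be the set of plays with a prefix in $K$, and $\forall K$ the set of plays whose nonempty prefixes all lie in $K$. Formulae of $\mathrm{LTL_F}$ define exactly the star-free sets $K$, and formulae of $\mathrm{LDL_F}$ exactly the regular ones [3]. This gives the following classes.

| Class | Goals |
|---|---|
| $\mathrm{LTL_F}$ | $\exists K$, with $K$ star-free |
| $\mathrm{LDL_F}$ | $\exists K$, with $K$ regular |
| $\mathrm{QPLDL_F}$ | $\exists K$ or $\forall K$, with $K$ regular |
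| finite-trace | $\exists K$, with $K$ arbitrary |

The finite-trace goals are the open sets. Goals of the form $\forall K$ are called *universal*. In decision problems, goals are given by formulae.

We call a set of plays *regular* if it is $\omega$-regular, and *first-order* if it is definable in first-order logic with order. We use the following standard facts [10]:

- Regular sets are effectively closed under Boolean operations and projection. Equality and first-order definability are decidable for them.
- For sets of finite words, being star-free, being first-order, and being accepted by a counter-free automaton are equivalent.
- A regular set $O$ has finitely many residuals $h^{-1}O$. If $O$ is first-order, then there is an $m$ with $(hv^m)^{-1}O=(hv^{m+1})^{-1}O$ for all $h,v$.

Consequently:

$(*)$ If $O$ is regular (first-order), then every set of histories $h$ whose membership depends only on $h^{-1}O$ is regular (star-free).

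Applying $(*)$ to $\{h:[h]\subseteq O\}$ shows that an open set is an $\mathrm{LDL_F}$ goal iff it is regular, and an $\mathrm{LTL_F}$ goal iff it is first-order. By complementation, every closed regular set is a universal $\mathrm{QPLDL_F}$ goal. These translations are effective.

### 2.2. Strategies and Nash Runs

A *game* is an arena with a goal $O_i$ for each player $i$, who *wins* the plays in $O_i$. An *unrestricted* strategy is a function $A^*\to A_i$. A *myopic* strategy is a sequence in $A_i^\omega$. For either kind, a profile is a *Nash equilibrium* if no losing player can win by changing its own strategy alone. Its play is then a *Nash run*.

A myopic profile is the same thing as a play. Let $\mathrm{Blk}_i$ be the set of plays in which player $i$ is *blocked*, meaning that no sequence of its own wins against the sequences of the others. The set of myopic Nash runs is

$$\bigcap_i\,(O_i\cup \mathrm{Blk}_i).\tag{1}$$

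If $O_i$ is open then $\mathrm{Blk}_i$ is closed. If $O_i$ is closed then $\mathrm{Blk}_i$ is open, by compactness. If all goals are regular, then (1) is effectively regular.

In [1], strategies are finite-state machines. For regular goals, winning replies to finite-state strategies and punishments can be taken finite-state, so that convention yields exactly the ultimately periodic Nash runs in our sense. Regular sets are determined by their ultimately periodic members. Hence our results on rewriting between the three *logics* hold under either convention. Results on arbitrary finite-trace goals refer to the strategies defined above.

**Goal Rewriting.** Fix one kind of strategies. A *rewriting* of a game $\mathcal G$ in a class of goals is a game on the same arena, with all goals in that class, that has the same Nash runs as $\mathcal G$. We study three problems.

> **$\mathrm{LDL_F}$-Rewriting.** Given a $\mathrm{QPLDL_F}$ game: does it have an $\mathrm{LDL_F}$ rewriting?
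>
> **$\mathrm{LTL_F}$-Rewriting.** Given an $\mathrm{LDL_F}$ game: does it have an $\mathrm{LTL_F}$ rewriting?
>
> **Finite-Trace Rewriting.** Given a $\mathrm{QPLDL_F}$ game: does it have a finite-trace rewriting?

**Example 1.** Two myopic clients send requests by setting $p$ and $q$, respectively. Both have the universal goal that their first requests do not occur in the same round. Each can always achieve this, so the Nash runs are the plays without such a collision. This set is not open, because the silent play is a limit of collisions.

Nevertheless, the game has an $\mathrm{LTL_F}$ rewriting. Give client 2 the goal "$p$ occurs". Give client 1 the goal "$q$ occurs, and the first $p$ does not coincide with the first $q$". Client 2 never gains by deviating, and client 1 gains exactly when there is a collision.

## 3. Myopic Equilibria of Two-Player Games

Throughout this section and the next, strategies are myopic. For two players, write plays as pairs in $X\times Y$, where $X=A_1^\omega$ and $Y=A_2^\omega$. Closed sets $P\subseteq X$ and $Q\subseteq Y$ divide $X\times Y$ into four *cells*:
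$$P\times Q,\qquad P\times Q^c,\qquad P^c\times Q,\qquad P^c\times Q^c.$$

**Definition 1 (Frame).** A pair $(P,Q)$ of closed sets is a *frame* for $L\subseteq X\times Y$ if $P\times Q\subseteq L$ and $L$ is relatively open in each cell. The second condition says that no sequence of points outside $L$, all in one cell, converges to a point of $L$ in that cell.

Intuitively, $P$ contains the strategies of player 1 that block player 2, and $Q$ those of player 2 that block player 1. The next lemma is stated so that it can later be applied inside larger games.

**Lemma 1.** *Let $O_1,O_2\subseteq X\times Y$ be open and let $P,Q$ be closed. Suppose that $O_1$ is disjoint from $X\times Q$, that $O_2$ is disjoint from $P\times Y$, and that*
$$L=\big(O_1\cup(X\times Q)\big)\cap\big(O_2\cup(P\times Y)\big).$$
*Then $(P,Q)$ is a frame for $L$. Moreover, if $X\times\{y_0\}\subseteq L$, then $P=\{x:(x,y_0)\notin O_2\}$, and symmetrically for $Q$.*

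*Proof.* On the four cells, in the order listed, $L$ coincides with the whole cell, with $O_1$, with $O_2$, and with $O_1\cap O_2$. For the last claim, each $(x,y_0)\in L$ belongs to exactly one of $O_2$ and $P\times Y$. ∎

Call $L$ *total* if it meets every set $\{x\}\times Y$ and every set $X\times\{y\}$.

**Lemma 2.** *If $L$ is total and has a frame $(P,Q)$, then $L$ is the set of Nash runs of a game with finite-trace goals. If $L,P,Q$ are regular, the goals can effectively be chosen in $\mathrm{LDL_F}$. If they are first-order, the goals can be chosen in $\mathrm{LTL_F}$.*

*Proof.* Let $t_P(x)$ be the length of the shortest prefix of $x$ that no member of $P$ extends, with $t_P(x)=\infty$ for $x\in P$. Since $P$ is closed, $t_P$ is finite and locally constant outside $P$. Define $t_Q$ likewise, and put
$$U_1=\{(x,y):t_Q(y)<t_P(x)<\infty\},\qquad U_2=\{(x,y):t_P(x)\le t_Q(y)<\infty\}.$$
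These are disjoint open subsets of $P^c\times Q^c$. The goals are
$$O_1=U_1\cup\big(L\cap(X\times Q^c)\big),\qquad O_2=U_2\cup\big(L\cap(P^c\times Y)\big).$$

To see that $O_1$ is open, take $(x,y)\in L$ with $y\notin Q$. If $x\notin P$, the point lies in the open set $L\cap(P^c\times Q^c)$. If $x\in P$, then every sufficiently close $(x',y')$ has $t_Q(y')<t_P(x')$. It lies in $U_1$ when $x'\notin P$, and in $L$ when $x'\in P$, by relative openness. The argument for $O_2$ is symmetric.

By totality, $\mathrm{Blk}_1=X\times Q$ and $\mathrm{Blk}_2=P\times Y$. Hence (1) contains $P\times Q$ and agrees with $L$ on the two mixed cells. On $P^c\times Q^c$ it equals $(U_1\cup L)\cap(U_2\cup L)$, which agrees with $L$ because $U_1\cap U_2=\emptyset$.

Finally, by $(*)$, the sets of prefixes of members of $P$ and $Q$ are regular (star-free) when $P,Q$ are regular (first-order). Then $U_1,U_2$ are regular (first-order), and the definability claims follow. ∎

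By (1), the two lemmas give the following characterisation.

**Theorem 1.** *A total set is the set of myopic Nash runs of a two-player game with finite-trace goals if and only if it has a frame.*

**Example 2.** In Example 1, a frame is obtained by letting $P$ and $Q$ contain only the silent strategy. Suppose instead that both clients want $p\leftrightarrow q$ to hold forever, so that the Nash runs are the pairs $(x,x)$. Each of these is a limit of pairs $(x',x)$ with $x'\ne x$, which forces $x\in P$. Symmetrically, $Q=Y$. As $X\times Y\not\subseteq L$, this game has no finite-trace rewriting.

## 4. Rewriting Problems with Myopic Strategies

We now show that finding a frame amounts to solving an infinite system of constraints.

For a finite alphabet $\Gamma$, a fresh letter $\#$, and $u\in\Gamma^*$, write $\bar u=u\#^\omega$. A relation $R$ on $\Gamma^*$ is *automatic* (*first-order*) if $\{(\bar u,\bar v):(u,v)\in R\}$, read synchronously, is regular (first-order).

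**Definition 2 (Constraint system).** A *constraint system* $\mathcal C$ consists of regular sets $I,F\subseteq\Gamma^*$ and automatic relations $\to$, $J$, $J'$, with $\to$ irreflexive. It is *first-order* if all five components are. A *solution* is a pair $S,T\subseteq\Gamma^*$ such that:

- **(C1)** $S\cap T=\emptyset$.
- **(C2)** $I\subseteq S$ and $F\subseteq T$.
- **(C3)** If $u\to v$, then $u\in T$ or $v\in S$.
- **(C4)** If $(u,v)\in J$ for infinitely many $u\in S$, then $v\in T$. If $(u,v)\in J'$ for infinitely many $u\in T$, then $v\in S$.

By (C1) and (C3), $S$ is closed under $\to$-successors and $T$ under $\to$-predecessors. Conversely, if $S$ is closed under successors, then $(S,\Gamma^*\setminus S)$ satisfies (C1) and (C3).

Let $\Delta=\Gamma\cup\{\#,!\}$. After adding unused letters to $\Gamma$, we may assume that $\Gamma\neq\emptyset$ and that $|\Delta|$ is a power of two. Each of two players chooses a letter of $\Delta$ in every round, so $X=Y=\Delta^\omega$. Write $[\alpha,\beta]$ for $\alpha\Delta^\omega\times\beta\Delta^\omega$. The following sets, where $u,v\in\Gamma^*$ and $k,l\ge1$, are called *boxes*:

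- **(B1)** $[u\#,\ u\#]$, for every $u$.
- **(B2)** $[u\#^k!,\ !]$ for $u\in I$, and its mirror image $[!,\ u\#^k!]$ for $u\in F$.
- **(B3)** $[v\#^k!,\ u\#^l!]$, for $u\to v$ and $|v|+k=|u|+l$.
- **(B4)** $[u\#,\ v\#^l!]$ for $(u,v)\in J$, and its mirror image $[v\#^l!,\ u\#]$ for $(u,v)\in J'$, in both cases with $|v|+l=|u|$.

Let $L_{\mathcal C}$ be the set of plays that lie in no box. It is closed. The length conditions only require two marked positions to coincide. So $L_{\mathcal C}$ is effectively regular, and it is first-order if $\mathcal C$ is.

Every box requires a $\#$ or a $!$ in both coordinates. Therefore $L_{\mathcal C}$ contains $\Gamma^\omega\times Y$ and $X\times\Gamma^\omega$, and in particular it is total. Note also that a play containing no $!$ can only lie in a box of kind (B1).

**Lemma 3.**

1. *If $(P,Q)$ is a frame for $L_{\mathcal C}$, then $S=\{u:\bar u\in P\}$ and $T=\{u:\bar u\in Q\}$ form a solution of $\mathcal C$.*
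2. *If $(S,T)$ is a solution of $\mathcal C$, then $P=\Gamma^\omega\cup S\#^\omega$ and $Q=\Gamma^\omega\cup T\#^\omega$ form a frame for $L_{\mathcal C}$.*

*Proof.* Write $L=L_{\mathcal C}$. Mirror-image cases are symmetric and are omitted.

For item 1, we check the four conditions.

- (C1) holds because $(\bar u,\bar u)\notin L$ while $P\times Q\subseteq L$.
- For (C2), let $u\in I$. The points $(u\#^k!^\omega,\,!^\omega)$ lie outside $L$ and converge to $(\bar u,\,!^\omega)\in L$. If $\bar u\notin P$, then almost all of them lie in the cell of their limit, since $P$ is closed. This is impossible, so $u\in S$.
- For (C3), let $u\to v$. As $u\ne v$, we have $(\bar v,\bar u)\in L$. This point is a limit of points in boxes (B3), so it cannot lie in the open cell $P^c\times Q^c$.
- For (C4), take distinct $u_m\in S$ with $(u_m,v)\in J$. Passing to a subsequence, $|u_m|>|v|$ and $\bar u_m$ converges to some $x\in\Gamma^\omega$. Then $x\in P$. The points $(\bar u_m,\ v\#^{|u_m|-|v|}!^\omega)$ lie outside $L$ and converge to $(x,\bar v)\in L$. If $\bar v\notin Q$, almost all of them lie with their limit in $P\times Q^c$. Hence $v\in T$.

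For item 2, the sets $P,Q$ are closed, because a limit of distinct words $\bar u$ lies in $\Gamma^\omega$. A point of $P\times Q$ contains no $!$, so it lies in a box only if it equals some $(\bar u,\bar u)$. This is excluded by (C1). Thus $P\times Q\subseteq L$.

Suppose that points $(x_m,y_m)\notin L$ converge to $(x,y)\in L$, all within one cell. That cell is not $P\times Q$. Choose a box containing each point. Boxes are closed and do not contain $(x,y)$, so each is chosen finitely often. Passing to a subsequence, we may assume that the boxes are distinct and of one kind, and that each parameter $u,v$ is either constant or has length tending to infinity.

We use two observations, and their analogues for $y$. If $x_m$ begins with longer and longer words over $\Gamma$, then $x\in\Gamma^\omega\subseteq P$. If $x_m$ contains $!$, then $x_m\notin P$, and so $x\notin P$.

- *Kind (B1).* Here $|u|\to\infty$, so $(x,y)\in P\times Q$, a contradiction.
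- *Kind (B2).* Here $x\notin P$. So $u\in I$ is constant, $k\to\infty$, and $x=\bar u$. This contradicts (C2).
- *Kind (B3).* Here $x\notin P$ and $y\notin Q$. So $u,v$ are constant, $k,l\to\infty$, and $(x,y)=(\bar v,\bar u)$. This contradicts (C3).
- *Kind (B4).* Each $u$ occurs in finitely many such boxes, so $|u_m|\to\infty$ and $x\in P$. Then $x_m\in P$, which forces $x_m=\bar u_m$ and $u_m\in S$. On the other hand $y\notin Q$, so $v$ is constant, $l\to\infty$, and $y=\bar v$. This contradicts (C4). ∎

**Proposition 1.** *From a constraint system $\mathcal C$ one can compute a two-player $\mathrm{QPLDL_F}$ game $\mathcal G_{\mathcal C}$, in which both players have the same universal goal, such that with myopic strategies:*

1. *$\mathcal G_{\mathcal C}$ has a finite-trace rewriting iff $\mathcal C$ has a solution.*
2. *$\mathcal G_{\mathcal C}$ has an $\mathrm{LDL_F}$ rewriting iff $\mathcal C$ has a solution with $S,T$ regular. A rewriting can be computed from such a solution.*
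3. *If $\mathcal C$ is first-order, $\mathcal G_{\mathcal C}$ has an $\mathrm{LTL_F}$ rewriting iff $\mathcal C$ has a solution with $S,T$ star-free.*

*Proof.* Give both players the goal $L_{\mathcal C}$. By totality nobody is ever blocked, so the Nash runs form $L_{\mathcal C}$. We proceed by double implication.

A solution yields a frame by Lemma 3. This frame is regular (first-order) if the solution is regular (star-free). Lemma 2 then yields the rewriting.

Conversely, a rewriting $(O_1,O_2)$ yields a frame by (1) and Lemma 1. For any $c\in\Gamma$, that lemma gives $P=\{x:(x,c^\omega)\notin O_2\}$, and similarly for $Q$. So $P,Q$ are regular (first-order) if the goals are. Lemma 3 and $(*)$ give the required solution. ∎

We apply Proposition 1 to deterministic one-tape Turing machines whose head moves at every step. A configuration is written as the tape contents, without trailing blanks, with the state inserted at the head position. The step relation $c\vdash c'$ changes a word only locally and is first-order. The same is true if it is combined with a shift by a bounded number of positions.

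**Theorem 2.** *With myopic strategies, $\mathrm{LDL_F}$-Rewriting is $\Sigma^0_1$-complete. Hardness holds for two players with the same universal goal.*

*Proof.* For membership, enumerate all tuples of formulae and compare the regular sets (1).

For hardness, take a machine with initial configuration $c_0$, and fresh letters $a,b$. Let $I=\{c_0\}$, $F=a^+\cup b^+$ and $J=J'=\emptyset$. For $i,j\ge 0$ and configurations $c,c'$, put
$$a^ib^jc\to a^{i+1}b^{j+1}c'\ \text{ if }c\vdash c',\qquad a^ib^jc\to a^ib^j,\qquad a^{i+1}b^{j+1}\to a^ib^j.$$
Let $R$ be the set of words reachable from $c_0$. Its members have equally many $a$'s and $b$'s, so $(R,\Gamma^*\setminus R)$ is a solution. If the machine halts, then $R$ is finite and this solution is regular.

If the machine does not halt, every solution has $a^kb^k\in S$ for all $k$. It also has $a^ib^j\in T$ for $i\ne j$, since these words reach $F$. Then $S\cap a^*b^*=\{a^kb^k:k\ge0\}$, so $S$ is not regular. Proposition 1(2) completes the reduction from the halting problem. ∎

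**Theorem 3.** *With myopic strategies, $\mathrm{LTL_F}$-Rewriting is $\Sigma^0_1$-complete. Hardness holds for two players.*

*Proof.* Membership is as before. For hardness, take the first-order system with $I=\{c_0\}$, $F=\{a\}$, $J=J'=\emptyset$, and
$$a^ic\to a^{i+2}c'\ \text{ if }c\vdash c',\qquad a^ic\to a^i,\qquad a^{i+2}\to a^i.$$
Every edge preserves the parity of the number of leading $a$'s. The words for which this number is even therefore form, with their complement, a regular solution. Using Proposition 1(2), compute an $\mathrm{LDL_F}$ rewriting $\mathcal G'$ of $\mathcal G_{\mathcal C}$. By Proposition 1(3), $\mathcal G'$ has an $\mathrm{LTL_F}$ rewriting iff there is a star-free solution.

If the machine halts, the finite set reachable from $c_0$ and its complement form such a solution. Otherwise, every solution has $S\cap a^*=(aa)^*$, which is not star-free. ∎

So far we have not used (C4). This condition comes from the closedness of $P$ and $Q$, and it allows a system to continue a computation after infinitely many steps. We use Kleene's normal form [16]: for every $\Sigma^1_1$ set $Z\subseteq\mathbb N$, one can compute from $z$ a machine deciding a tree $\mathcal T_z\subseteq\mathbb N^*$ that has an infinite branch iff $z\in Z$.

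**Theorem 4.** *With myopic strategies, Finite-Trace Rewriting is $\Sigma^1_1$-complete. Hardness holds for two players with the same universal goal.*

*Proof.* For membership, we show that "the goals $\exists K_1,\dots,\exists K_n$ form a rewriting" is an arithmetical property of $K=(K_1,\dots,K_n)$ and the input game. In both games, each $O_i$ and each $\mathrm{Blk}_i$ is an open set or the complement of one. These open sets are generated by sets of histories that are decidable relative to $K$.

By (1), equality of the two sets of Nash runs is thus a finite conjunction of inclusions $U\subseteq V$ between such open sets. By compactness, $U\subseteq V$ holds iff for every generator $h$ of $U$ there is an $m$ such that every word of $hA^m$ extends a generator of $V$. This is arithmetical, and quantifying existentially over $K$ gives $\Sigma^1_1$.

For hardness, let a machine decide a tree $\mathcal T$. Encode $s=(s_1,\dots,s_m)$ as $\langle s\rangle=a^{s_1}b\cdots a^{s_m}b$. We may assume that, from $q_0\langle s\rangle$, the machine never re-enters $q_0$, and halts in $q_Y\langle s\rangle$ if $s\in\mathcal T$ and in $q_N\langle s\rangle$ otherwise. The states $q_Y,q_N$ have no outgoing transitions. With fresh letters $f,g$, define
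$$\mathrm{in}(s)=q_0\langle s\rangle,\qquad \mathrm{out}(s)=f\langle s\rangle,\qquad \mathrm{aux}(s,k)=g\langle s\rangle g^k.$$
Let $I=\{\mathrm{in}(\varepsilon)\}$ and $F=\{\mathrm{out}(\varepsilon)\}$. The relation $\to$ consists of the steps of the machine and the edges
$$q_Y\langle s\rangle\to\mathrm{in}(s\cdot0),\qquad q_N\langle s\rangle\to\mathrm{out}(s),$$
$$\mathrm{out}(s\cdot k)\to\mathrm{in}(s\cdot(k+1)),\qquad \mathrm{aux}(s,k+1)\to\mathrm{aux}(s,0).$$
Finally, $J$ consists of all pairs $(\mathrm{in}(s\cdot k),\mathrm{aux}(s,0))$, and $J'$ of all pairs $(\mathrm{aux}(s,k),\mathrm{out}(s))$. All these relations are automatic. Intuitively, they perform a transfinite depth-first search of $\mathcal T$. We show by double implication that a solution exists iff $\mathcal T$ has an infinite branch.

Suppose that $\mathcal T$ has no infinite branch and that $(S,T)$ is a solution. We claim that $\mathrm{in}(s)\in S$ implies $\mathrm{out}(s)\in S$. For $s\notin\mathcal T$, this follows from closure under successors. For $s\in\mathcal T$, we use well-founded induction and assume the claim for every $s\cdot k$. From $\mathrm{in}(s)\in S$ we get $\mathrm{in}(s\cdot0)\in S$, and then $\mathrm{in}(s\cdot k)\in S$ for all $k$. By (C4), $\mathrm{aux}(s,0)\in T$. Closure under predecessors gives $\mathrm{aux}(s,k)\in T$ for all $k$. By (C4) again, $\mathrm{out}(s)\in S$. Taking $s=\varepsilon$ yields $\mathrm{out}(\varepsilon)\in S\cap T$, a contradiction.

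Now suppose that $\beta$ is an infinite branch. Call $s$ *left* if it disagrees with $\beta$ and is smaller at the first disagreement. Call $s$ *visited* if it is left or a prefix of $\beta$. Let $S$ consist of:

- the configurations in the computations from $\mathrm{in}(s)$, for $s$ visited;
- the words $\mathrm{out}(s)$, for $s$ left;
- the words $\mathrm{aux}(s,k)$, for $s$ not left and $k\ge0$.

Let $T=\Gamma^*\setminus S$. Condition (C2) holds because $\varepsilon$ is visited but not left. The set $S$ is closed under successors. Indeed, if $s$ is visited then so is $s\cdot0$; a visited $s\notin\mathcal T$ is left; and if $s\cdot k$ is left then $s\cdot(k+1)$ is visited.

For (C4), if infinitely many $s\cdot k$ are visited, then $s$ is left, so $\mathrm{aux}(s,0)\in T$. If some $\mathrm{aux}(s,k)$ is in $T$, then $s$ is left, so $\mathrm{out}(s)\in S$. Thus $(S,T)$ is a solution, and Proposition 1(1) completes the proof. ∎

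**Corollary 1.** *For two-player games with myopic strategies:*

1. *No computable function bounds the size of a smallest $\mathrm{LDL_F}$ rewriting, when one exists, in terms of the given $\mathrm{QPLDL_F}$ game. The same holds for $\mathrm{LTL_F}$ rewritings of $\mathrm{LDL_F}$ games.*
2. *Some $\mathrm{QPLDL_F}$ game has a finite-trace rewriting, but none with goals $\exists K_i$ in which all $K_i$ are hyperarithmetical. In particular, it has none in which they are decidable.*

*Proof.* A computable bound would make the problems of Theorems 2 and 3 decidable. For item 2, we use Kleene's theorem that $\{z:\exists\text{ hyperarithmetical }K.\ R(z,K)\}$ is $\Pi^1_1$ whenever $R$ is arithmetical [16]. If hyperarithmetical goals always sufficed, the $\Sigma^1_1$-complete problem of Theorem 4 would be $\Pi^1_1$, which is impossible. ∎

## 5. Extensions

We first extend the lower bounds to any fixed number of players, and then lift the restriction to myopic strategies.

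### Games with More Players

Players without variables can be added trivially. Additional players who do control variables might help with a rewriting, since their goals can be used to destroy unwanted equilibria. We prevent this by forcing all but two players to win before the constraint system comes into play. We cannot control which two remain, so we make the system available to every pair.

**Theorem 5.** *For every fixed $n\ge2$, the completeness statements of Theorems 2–4, and Corollary 1, hold for myopic games with exactly $n$ players, each controlling at least one variable.*

*Proof.* The upper bounds did not depend on $n$. It suffices to construct, for $n\ge3$, an $n$-player $\mathrm{QPLDL_F}$ game satisfying items 1–3 of Proposition 1. Let $L=L_{\mathcal C}$, and view the letters of $\Delta$ as bit vectors.

Players 1 and 2 each choose one letter per round. Each player $k\ge3$ chooses two letters, on a first and a second *track*, and two bits $r_k,s_k$. Let $x$ be the bitwise XOR of player 1's sequence and all first tracks. Let $y$ be the XOR of player 2's sequence and all second tracks. A play $\pi$ has *started* if $s_n$ occurs in it. In that case, $e(\pi)$ denotes the suffix of $(x,y)$ after the first such round. Let $L'$ be the set of plays satisfying:

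- **(i)** $r_3$ occurs.
- **(ii)** For $3<k\le n$, if $s_{k-1}$ occurs then $r_k$ occurs.
- **(iii)** If the play has started, then $e(\pi)\in L$.

Give player 3 the goal "$r_3$ occurs", and each player $k>3$ the goal "$s_{k-1}$ and $r_k$ both occur". These are $\mathrm{LTL_F}$ goals, and none of these players can gain by deviating iff (i) and (ii) hold. Give players 1 and 2 the closed regular goal (iii). By totality they are never blocked. This defines a $\mathrm{QPLDL_F}$ game whose Nash runs form $L'$.

If $\mathcal C$ has a solution, take the two-player rewriting $(O_1,O_2)$ from Proposition 1. Replace the goal of player $i\in\{1,2\}$ by "the play has started and $e(\pi)\in O_i$". In a play that has not started, both players are blocked. In one that has, their deviations produce exactly the changes of the first and second coordinate of $e(\pi)$, respectively. So the Nash runs again form $L'$. The construction is effective and preserves open, regular and first-order goals.

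Conversely, let $O_1,\dots,O_n$ be finite-trace goals whose Nash runs form $L'$. We construct histories $h_3,\dots,h_{n+1}$ with two properties. At least $k-3$ players win every play in $[h_k]$. The bits $r_j,s_j$ that occur in $h_k$ are exactly those with $j<k$.

Let $h_3=\varepsilon$. Given $h_k$ with $k\le n$, let $w=h_k\emptyset^\omega$, where $\emptyset$ sets all variables to false. This play violates (i) or (ii). So some player $i$ loses $w$ without being blocked, and this player is not one of the previous winners. The plays $w_m=h_k\emptyset^m\{r_k\}\emptyset^\omega$ belong to $L'$ and converge to $w$. Since $\mathrm{Blk}_i$ is closed, some $w_m$ lies outside it, and then $w_m\in O_i$ by (1). Choose a prefix $h'$ of $w_m$ that includes the letter $\{r_k\}$ and has $[h']\subseteq O_i$. Put $h_{k+1}=h'\{s_k\}$.

The history $h=h_{n+1}$ ends with the first occurrence of $s_n$, and a play $\pi\in[h]$ belongs to $L'$ iff $e(\pi)\in L$. Choose two players such that all the others win throughout $[h]$. Whichever they are, we can name them $i,j$ so that $i$ contributes to $x$ and $j$ contributes to $y$. Let $\iota(x,y)$ be the play in which, after $h$, player $i$ plays $x$ and player $j$ plays $y$ on the corresponding variables, while all other variables are false. Then $e(\iota(x,y))=(x,y)$.

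Put $P=\{x:\iota(x,y)\in\mathrm{Blk}_j\}$ and $Q=\{y:\iota(x,y)\in\mathrm{Blk}_i\}$. The first definition does not depend on $y$, nor the second on $x$. By (1), Lemma 1 applies to $L$ with the open sets $\iota^{-1}(O_i)$ and $\iota^{-1}(O_j)$. These sets are regular (first-order) if the goals are. The required solution is now obtained exactly as in Proposition 1. ∎

With one player the problems are decidable. The Nash runs are then the goal itself, or all plays if the goal is empty. So one only has to test a regular set for openness or first-order definability [10, 11].

### Games with Unrestricted Strategies

From now on, strategies are unrestricted. An *$i$-line at $h$* is a set $\{h\cdot(a_i,a_{-i}):a_i\in A_i\}$, for a fixed action profile $a_{-i}$ of the other players. Let $W_i$ be the set of histories from which the other players have no joint strategy that keeps the play outside $O_i$. Then $h\in W_i$ iff every $i$-line at $h$ meets $W_i$.

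Say that $i$ is *exposed* at $h$ if $\varepsilon\in W_i$, or if some nonempty prefix of $h$ lies on an $i$-line that meets $W_i$. Say that $i$ is exposed on a play if it is exposed at some prefix. The following description is standard [12, 13].

**Lemma 4.** *A play is a Nash run iff it is won by every player exposed on it.*

*Proof.* An exposed player can follow the play, move into $W_i$, and then win against the others' strategies. So in an equilibrium it must already be winning. Conversely, let everybody follow the play. If a losing player $i$ is the first to depart from it, the resulting history is outside $W_i$, and the others switch to a strategy that prevents $O_i$. ∎

The constraints on a rewriting can now be checked along the tree of histories. We use four ordered *statuses*,
$$\mathsf{free}<\mathsf{force}<\mathsf{wait}<\mathsf{won},$$
and call $\mathsf{force}$ and $\mathsf{won}$ *strong*.

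**Definition 3 (Labelling).** A *labelling for $L\subseteq A^\omega$* assigns a status $\lambda_i(h)$ to each player $i$ and history $h$, so that:

- **(L1)** $\lambda_i(\varepsilon)\ne\mathsf{wait}$, and statuses never decrease along a play. Each player therefore has a *limit status* on each play.
- **(L2)** If $\lambda_i(h)=\mathsf{free}$, then each $i$-line at $h$ is either entirely $\mathsf{free}$, or has no $\mathsf{free}$ element and some strong element. At least one $i$-line at $h$ is entirely $\mathsf{free}$.
- **(L3)** If $\lambda_i(h)=\mathsf{force}$, then each $i$-line at $h$ has a strong element.
- **(L4)** No limit status is $\mathsf{force}$. A play belongs to $L$ iff no player has limit status $\mathsf{wait}$ on it.

In (L2) and (L3), the statuses are those of player $i$.

**Lemma 5.** *A set $L$ is the set of Nash runs of a game with finite-trace goals iff it has a labelling. Given a labelling, one can take $O_i=\exists\{h\in A^+:\lambda_i(h)=\mathsf{won}\}$.*

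*Proof.* From left to right, let $H_i=\{h:[h]\subseteq O_i\}$. Since $O_i$ is open, $W_i$ is obtained from $H_i$ by repeatedly adding those histories at which every $i$-line meets the current set. Indeed, from any history that is never added, the others can avoid $H_i$ forever. As $A$ is finite, each member of $W_i$ is added at a finite stage, its *rank*.

Define $\lambda_i$ by induction on length:

- $\lambda_i(h)=\mathsf{free}$ if $i$ is not exposed at $h$.
- $\lambda_i(h)=\mathsf{won}$ if $h\in H_i$.
- $\lambda_i(h)=\mathsf{force}$ if $h\in W_i\setminus H_i$, and either $h=\varepsilon$, or its parent is $\mathsf{free}$, or its parent is $\mathsf{force}$ and has larger rank.
- $\lambda_i(h)=\mathsf{wait}$ otherwise.

Player $i$ is exposed at every member of $W_i$, so the cases are disjoint. Exposure and membership in $H_i$ pass to extensions, which gives (L1). A child of a $\mathsf{free}$ history is exposed iff its line meets $W_i$, and the members of $W_i$ on that line are strong. Since a $\mathsf{free}$ history is outside $W_i$, some line at it misses $W_i$. This gives (L2).

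The definition of rank gives (L3), and excludes the limit status $\mathsf{force}$. Finally, the limit status is $\mathsf{wait}$ iff $i$ is exposed and loses. So (L4) follows from Lemma 4.

From right to left, take the goals in the statement. From a $\mathsf{free}$ history, the others can choose entirely $\mathsf{free}$ lines forever, so that history is outside $W_i$. From a strong history, player $i$ can choose a strong element of whichever line the others select. It then reaches $\mathsf{won}$ by (L4), so strong histories are in $W_i$.

If the limit status of $i$ on a play is $\mathsf{free}$, then by (L2) all its lines along the play are entirely $\mathsf{free}$, and $i$ is not exposed. Otherwise $i$ is exposed: either the root is strong, or the first non-$\mathsf{free}$ prefix lies on a line with a strong element. Hence $i$ is exposed and loses exactly when its limit status is $\mathsf{wait}$. By Lemma 4 and (L4), the Nash runs form $L$. ∎

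Call a deterministic automaton with a set of accepting states *weak* if every run is eventually always accepting or eventually always rejecting. It accepts the plays of the first kind.

For such an automaton $\mathcal D$ recognising $L$, define the *labelling game* between Builder and an opponent. Its positions are pairs $(d,\vec s)$ of a state of $\mathcal D$ and a vector of statuses. Builder chooses an initial vector without $\mathsf{wait}$. At $(d,\vec s)$, Builder assigns a status vector to each letter of $A$, respecting (L1)–(L3) for a parent labelled $\vec s$. The opponent picks a letter, and both components are updated.

A position is *good* if $\vec s$ contains no $\mathsf{force}$, and $d$ is accepting iff $\vec s$ contains no $\mathsf{wait}$. Builder wins by visiting good positions infinitely often. Both $\vec s$ and the acceptance of $d$ stabilise on every play, so this condition is exactly (L4). Thus Builder wins iff $L$ has a labelling. This is a Büchi game, so it can be solved in time polynomial in its size, and the winner has a positional strategy [15].

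**Theorem 6.** *With unrestricted strategies, a $\mathrm{QPLDL_F}$ game has a finite-trace rewriting iff it has an $\mathrm{LDL_F}$ rewriting. Deciding this is 2EXPTIME-complete, and hardness holds for two players.*

*Proof.* Each goal is recognised by a deterministic reachability or safety automaton of doubly exponential size [3, 4]. Whether $h\in W_i$ depends only on the state reached, and is found by solving a safety or reachability game on that automaton. Take the product of these automata, with a bit for each player recording exposure. By Lemma 4, this gives a weak automaton of doubly exponential size for the Nash runs.

Builder has at most $4^{n|A|}$ moves at each position, so the labelling game also has doubly exponential size. A positional winning strategy yields a labelling computed by a finite automaton. By Lemma 5, it therefore yields $\mathrm{LDL_F}$ goals. This proves the equivalence and the upper bound.

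For hardness we reduce from $\mathrm{LDL_F}$ synthesis, which is 2EXPTIME-complete [4]. As in [1], it asks whether a system can force some prefix to satisfy $\varphi$ when inputs and outputs are chosen concurrently. Player 1 controls the inputs and fresh variables $m,p$. Player 2 controls the outputs and fresh variables $m',q$. They have the following universal goals, whose formulae are of linear size:

- $O_1$: initially $m\ne m'$, and no nonempty prefix of the play from the second round on satisfies $\varphi$.
- $O_2$: initially $m=m'$, and $p\wedge q$ never holds.

We have $\varepsilon\in W_2$, so every Nash run lies in $O_2$. Player 1 loses every such run, and can make progress only by changing $m$ in the first round. It is exposed iff $\varphi$ is not realisable. In that case there are no Nash runs, and the goals $m\leftrightarrow m'$ and $\neg(m\leftrightarrow m')$ form a rewriting. If $\varphi$ is realisable, the Nash runs form $O_2$. It remains to show that $O_2$ has no labelling.

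Suppose it has one. Note that $O_2$ contains no set $[h]$. Assume that one player has status $\mathsf{won}$ at a prefix $h$ of a play in $O_2$. The other player has no strong status at $h$ or any extension of it. Otherwise, by (L3) and (L4), both would have $\mathsf{won}$ at some $h'$, giving $[h']\subseteq O_2$. So the other player is $\mathsf{free}$ at $h$ by (L4), and at all extensions by (L2). Then $[h]\subseteq O_2$, a contradiction. Hence both players are $\mathsf{free}$ at all prefixes of plays in $O_2$.

Let $a$ be a letter with $m=m'$ and $p\wedge q$. For each $i$, the $i$-line through $a$ contains a prefix of a play in $O_2$. By (L2), both players are $\mathsf{free}$ at $a$. A 1-line and a 2-line at the same history always intersect. So, by (L2) again, $a$ extends to a play on which both players remain $\mathsf{free}$. By (L4) this play is in $O_2$, which is false.

Thus a rewriting exists iff $\varphi$ is not realisable, and 2EXPTIME is closed under complement. ∎

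**Theorem 7.** *With unrestricted strategies, an $\mathrm{LDL_F}$ game has an $\mathrm{LTL_F}$ rewriting iff its set of Nash runs is first-order. Hence $\mathrm{LTL_F}$-Rewriting is decidable.*

*Proof.* For $\mathrm{LTL_F}$ goals, each $W_i$ is star-free by $(*)$. The condition of Lemma 4 is then first-order.

Conversely, suppose that the set $L$ of Nash runs is first-order. As shown above, $L$ is recognised by a weak deterministic automaton. Every such language is also recognised by a weak deterministic automaton whose states are its residuals $h^{-1}L$ [14]. Play the labelling game on this automaton. Builder wins by Lemma 5, and a positional winning strategy turns the positions into a deterministic automaton computing a labelling.

Read $v,v^2,v^3,\dots$ from any state of the resulting automaton. The residual component stabilises because $L$ is first-order. The status component stabilises because it never decreases. So the automaton is counter-free, and the goals of Lemma 5 are in $\mathrm{LTL_F}$. Decidability follows because first-order definability of regular sets is decidable. ∎

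## 6. Concluding Remarks

**The Role of Observation.** A player who observes a deviation can punish it from the history at which it occurs. The requirements on a rewriting then concern a history and its children, and a game on an automaton can check them. A myopic strategy must block all replies with one sequence. This links plays that separate arbitrarily early, and Lemma 3 shows that these links can carry a computation. The set of equilibria is $\omega$-regular in both cases, so regularity alone says little about the goals needed to produce it.

**Reactive Modules.** Iterated Boolean games are Reactive Modules games with unconstrained modules [1]. Our lower bounds therefore carry over to rewriting the goals of such games while keeping their modules fixed.

**Further Questions.** We have not determined the exact complexity of $\mathrm{LTL_F}$-Rewriting with unrestricted strategies. For those strategies, one could also ask to preserve equilibrium profiles rather than runs; for myopic strategies the two notions coincide. Finally, rewriting up to strong Nash equilibrium remains open, and would require a counterpart of frames that accounts for joint deviations.
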